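\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Robust Matrix Factorization with Nonconvex Loss in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust matrix factorization with a nonconvex loss can be solved by the RMFNL algorithm of Yao and Kwok, whose limit points are critical. However, this guarantee has no rate, and each inner step visits all the observed entries. For an $m\times n$ matrix, fixed rank and bounded factor rows, later general-purpose methods find an $\epsilon$-critical point in $O((m+n)\epsilon^{-4})$ time whatever the number of observations. In this paper, we reduce this to $\tO((m+n)\epsilon^{-3})$. For a stricter, local notion of criticality, we obtain $\tO((m+n)\epsilon^{-7/2})$. The algorithm optimizes the RMFNL surrogate on a hierarchy of random samples, and uses the dual solution at each level to correct the level below. The bounds hold for every data matrix and observation pattern. Only $\tO((m+n)\epsilon^{-2})$ entries are read, and we show that this is optimal up to logarithmic factors.
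\end{abstract}

\section{Introduction}

Matrix factorization approximates a partially observed matrix by the product of two thin factors. When the data contain outliers, the square loss is usually replaced by the $\ell_1$-loss, which gives robust matrix factorization (RMF) \cite{lin}. Yao and Kwok \cite{yao} went further and used concave functions of the absolute residual. Their algorithm, RMFNL, minimizes a sequence of convex surrogates. Their main theorem says that every limit point of the iterates is critical.

This theorem leaves the cost of reaching a given accuracy open. Such bounds follow from work on composite and weakly convex optimization. Deterministic and finite-sum methods \cite{dp} make at least order $\epsilon^{-2}$ passes over the data in their worst-case bounds. Stochastic methods \cite{dd} avoid full passes, but take order $(m+n)\epsilon^{-4}$ steps. For smooth losses, variance reduction lowers the exponent from $4$ to $3$ \cite{spider,snvrg}. It relies on each sample's gradient changing little over a short step. A robust loss has a kink at zero, so this fails precisely on the entries that are fitted well.

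In this paper, we show that the exponent $3$ is attainable in spite of the kink. Solving a surrogate either makes progress, or gives an affine lower bound for each entry such that the resulting lower bound on the objective is almost minimized at the current point. In the latter case we keep the affine parts exactly and sample only the remainders. The remainders are almost nonnegative, and their mean is small wherever the objective has not increased. Hence, their variance is small there too, even though their gradients need not be. Applying this recursively, most steps are taken on about $1/\epsilon$ entries per row.

The result is a finite-time guarantee for a modified algorithm. It needs neither exact surrogate minimization nor a strictly increasing loss, and it gives back the conclusion of \cite{yao} as $\epsilon\to0$.

\medskip\noindent
{\bf Notation.}
The data matrix is $M\in\R^{m\times n}$, the set of observed positions is $\Omega$, and $p=|\Omega|$, $N=m+n$. The factors $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ are stacked into $Z\in\R^{N\times r}$. For $e=(i,j)\in\Omega$, the corresponding rows of $U$ and $V$ are written $z_i$ and $z_j$. Throughout, $\|Z\|$ is the \emph{largest Euclidean norm of a row} of $Z$, and $\|Z\|_F$ is the Frobenius norm. For a multiset $S$ of entries, $\E_S$ is the average over $e\in S$. Arithmetic operations, evaluating the loss or its derivative, and drawing a uniform element of a list have unit cost. The symbol $\tO$ hides polylogarithmic factors in the parameters of Theorem~\ref{thm:main}. These factors do not involve $p$.

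\section{Related Work}

\subsection{Majorization Minimization for RMF}

The problem studied in \cite{yao} is
\begin{equation}\label{eq:H}
\min_Z\ H(Z)\equiv\sum_{e\in\Omega}\phi(|s_e(Z)|)+\frac{\lambda}{2}\|Z\|_F^2,
\qquad s_e(Z)=M_e-\ip{z_i}{z_j},
\end{equation}
where $\phi$ is concave and $\lambda\ge0$. At the iterate $X$, RMFNL replaces $\phi$ by its tangent at $|s_e(X)|$, and $s_e$ by
\[
s_e(Z;X)=s_e(X)-\ip{z_i-x_i}{x_j}-\ip{x_i}{z_j-x_j}.
\]
It then adds a quadratic term, and solves the resulting convex problem through its dual. The $\ell_1$ case is due to Lin, Xu and Zha \cite{lin}.

Yao et al.\ \cite{yao2} later allowed summable errors in a symmetric version of the problem. For related composite methods, convergence of the whole sequence follows from the Kurdyka--\L{}ojasiewicz property \cite{bp,tlp}. In particular, Tao, Liu and Pan \cite{tlp} treat inexact steps and give a condition for local linear convergence. Such rates depend on the geometry of the instance near the limit, and are not comparable with the worst-case bounds considered here.

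\subsection{Complexity Bounds and Variance Reduction}

Cartis, Gould and Toint \cite{cgt} measure criticality by how much the convex model can be decreased in a unit ball. They show that $O(\epsilon^{-2})$ subproblems suffice. Drusvyatskiy and Paquette \cite{dp} include the cost of the subproblems, also for finite sums. For general nonconvex-concave problems, $\tO(\epsilon^{-5/2})$ or $\tO(\epsilon^{-3})$ full gradients suffice, depending on the notion of stationarity \cite{olr}. Matching black-box lower bounds appear in \cite{pzl,zxs}. Davis and Drusvyatskiy \cite{dd} prove the $O(\epsilon^{-4})$ bound for stochastic methods on weakly convex functions. The results in \cite{dp,dd} are the closest to ours, and Section~\ref{sec:compare} compares them in detail.

Several of our ingredients are known. Correcting a sampled objective by an affine term is the idea of SVRG \cite{svrg}, and nested corrections are used for smooth losses in \cite{snvrg}. The recursion has the form of multilevel optimization \cite{nash,gst}. Portnoy and Koenker \cite{pk} accelerate $\ell_1$ regression by aggregating observations whose residual signs are predictable. Our concentration bound is a standard relative deviation inequality, as in \cite{lls}. The new step is Proposition~\ref{pr:sample}, which transfers both descent and criticality from a small sample for a nonsmooth nonconvex loss.

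\section{Proposed Algorithm}

\subsection{The Loss and the Feasible Set}

\begin{assumption}\label{as:phi}
On $[0,\infty)$, $\phi$ is concave and nondecreasing, and $\phi'$ is $L$-Lipschitz. It is normalized so that $\phi(0)=0$ and $\phi'(0)=1$.
\end{assumption}

\begin{assumption}\label{as:mask}
Every row and column of $M$ has an observed entry.
\end{assumption}

All the losses listed in \cite{yao} satisfy Assumption~\ref{as:phi} after scaling (Appendix~\ref{app:loss}). Assumption~\ref{as:mask} is also made there. We work with the objective per observed entry,
\[
f(Z)=H(Z)/p=\E_\Omega\,\phi(|s_e(Z)|)+g(Z),\qquad g(Z)=\frac{\lambda}{2p}\|Z\|_F^2 .
\]
As in \cite{dp,dd}, the running time depends on a Lipschitz constant, and hence on the size of the rows. We fix $R\ge1$ and minimize $f$ over $\cZ=\{Z:\|Z\|\le R\}$. If $\lambda>0$, this constraint is inactive for large $R$ (Corollary~\ref{cor:limit}). Let
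\[
\Lambda=4R^2(1+L),\qquad \cB(X,t)=\{Z\in\cZ:\|Z-X\|\le t\}.
\]

\subsection{Constructing the Surrogate}

For $\mu>0$, let $h_\mu$ be the Huber function, equal to $s^2/(2\mu)$ if $|s|\le\mu$ and to $|s|-\mu/2$ otherwise. Let $h_0(s)=|s|$. Define
\begin{equation}\label{eq:ell}
\ell^\mu_e(Z;X)=\phi(a)+\phi'(a)\big(h_\mu(s_e(Z;X))-a\big),\qquad a=h_\mu(s_e(X)),
\end{equation}
and $\ell^\mu_e(Z)=\ell^\mu_e(Z;Z)$. Then $f(Z;X)\equiv\E_\Omega\,\ell^0_e(Z;X)+g(Z)$ is the RMFNL surrogate without its added quadratic term. A trust region will take the place of that term.

\begin{proposition}\label{pr:model}
Let $\mu\ge0$ and $X,Y,Z\in\cZ$.
\begin{itemize}
\item[(i)] $\ell_e^\mu(\cdot;X)$ is convex and $2R$-Lipschitz on $\R^{N\times r}$, and $\ell_e^\mu(\cdot)$ is $2R$-Lipschitz on $\cZ$.
\item[(ii)] $|\ell_e^\mu(Z;X)-\ell_e^\mu(Z;Y)|\le\Lambda\|X-Y\|\,(\|Z-X\|+\|Z-Y\|)$. In particular, $|\ell_e^\mu(Z;X)-\ell_e^\mu(Z)|\le\Lambda\|Z-X\|^2$.
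\end{itemize}
\end{proposition}

Following \cite{cgt}, we measure criticality at radius $\delta$ by
\begin{equation}\label{eq:chi}
\chi_\delta(X)=\frac1\delta\Big(f(X)-\min_{Z\in\cB(X,\delta)}f(Z;X)\Big).
\end{equation}
By convexity, $\chi_\delta$ is nonincreasing in $\delta$, so smaller radii give stricter requirements. Two choices are of particular interest.
\begin{itemize}
\item If $\chi_1(X)\le\epsilon$, the surrogate cannot be decreased by more than $2R\epsilon$ anywhere in $\cZ$. Thus, the choice of norm plays no real role for $\delta=1$.
\item If $\chi_\delta(X)\le\epsilon$ for $\delta=\epsilon/\Lambda$, then $f\ge f(X)-2\epsilon\delta$ on $\cB(X,\delta)$. By Ekeland's principle, $X$ is within $\delta/2$ of a point where $f$, restricted to $\cZ$, has a subgradient of dual norm at most $4\epsilon$. This is the row-wise analogue of the Moreau stationarity in \cite{dp,dd}.
\end{itemize}
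Since $Z=0$ is always critical, we also require that the output be essentially no worse than the initial point $Z^0$.

The inputs are $\epsilon,\beta\in(0,1)$, a radius $\delta\in[\epsilon/\Lambda,1]$, a point $Z^0\in\cZ$, and a number $\Delta\ge\max\{\epsilon,f(Z^0)-\min_\cZ f\}$. One can always take $\Delta=2R^2+g(Z^0)$, however large the outliers are. Set
\begin{gather*}
\sigma=\frac\epsilon6,\qquad t_k=\frac{2^k\sigma}{\Lambda},\qquad K=\min\{k\ge0:t_k\ge\sqrt\delta\},\qquad
\eta=\frac{\sigma}{2K},\qquad \mu=\frac{\sigma\delta}{\Lambda},\qquad \beta'=\frac{\beta\sigma t_0}{12\Delta},\\
\Gamma=2Nr\log\Big(1+\frac{72\Lambda^2}{\eta t_0}\Big)+\log\frac{2}{\beta'},\qquad
q(t)=\Big\lceil\frac{448\,\Lambda^2\Gamma\,t(t+\delta)}{\eta^2\delta}\Big\rceil .
\end{gather*}
Note that $t_0<\delta$, $K\ge1$, $t_K<2\sqrt\delta$ and $\eta\le\sigma\le\Lambda t_k$. From now on, $\ell_e=\ell_e^\mu$ with this $\mu$.

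A \emph{model} consists of a multiset $S$ of observed entries and an affine function $c$. It defines
\begin{equation}\label{eq:F}
F(Z;X)=\E_S\,\ell_e(Z;X)+c(Z)+g(Z),\qquad F(Z)=F(Z;Z).
\end{equation}
We write $\chi^F$ for \eqref{eq:chi} with $F$ in place of $f$.

\subsection{Optimizing the Surrogate on the Dual}

Fix a model $F$, a point $X\in\cZ$ and a radius $t=t_k$ with $k\le K$. Given $\hat Z\in\cB(X,t)$, let $a_e$ be the tangent of $\ell_e(\cdot;X)$ at $\hat Z$. Its slope is specified by one scalar, the dual variable of entry $e$. Put
\[
A(Z)=\E_S\,a_e(Z)+c(Z)+g(Z).
\]
Then $a_e\le\ell_e(\cdot;X)$ and $A\le F(\cdot;X)$. We call $\hat Z$ \emph{certified} if its duality gap satisfies
\begin{equation}\label{eq:cert}
F(\hat Z;X)-\min_{\cB(X,t)}A\le\Lambda t^2 .
\end{equation}

\begin{proposition}\label{pr:solve}
If $|S|\ge N/2$, a certified $\hat Z$ can be found in expected time $\tO\big(r(|S|+\sqrt{|S|N/\mu})\big)$. For any certified $\hat Z$, the following hold.
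\begin{itemize}
\item[(i)] If $F(\hat Z;X)\le F(X)-2\Lambda t^2$, then $F(\hat Z)\le F(X)-\sigma t$.
\item[(ii)] Otherwise,
\begin{equation}\label{eq:anchor}
A(Z)\ge F(X)-3\Lambda t\max\{t,\|Z-X\|\}\qquad\text{for all }Z\in\cZ.
\end{equation}
\end{itemize}
\end{proposition}

\subsection{Sampling the Surrogate}

Suppose that case (ii) occurs. Draw a multiset $S'$ of $q(t)$ independent uniform elements of $S$, and define
\begin{equation}\label{eq:child}
F'(Z;Y)=A(Z)+\E_{S'}\big[\ell_e(Z;Y)-a_e(Z)\big].
\end{equation}
This is again a model, with affine part $c+\E_Sa_e-\E_{S'}a_e$. If $|S|\le q(t)$, we simply take $F'=F$. The following Proposition shows that $F'$ can stand in for $F$ on $\cB(X,t)$.

\begin{proposition}\label{pr:sample}
Suppose that \eqref{eq:anchor} holds. With probability at least $1-2\beta'$, every $Y\in\cB(X,t)$ with $F'(Y)-F'(X)\le\sigma t$ satisfies
\[
F(Y)-F(X)\le F'(Y)-F'(X)+\eta t
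\qquad\text{and}\qquad
\chi^F(Y)\le\chi^{F'}(Y)+\eta .
\]
\end{proposition}

For $\delta=1$, the sample size is of order $Nrt/\epsilon^2$, and a successful move at radius $t$ gains order $\epsilon t$. The cost per unit of decrease is therefore the same at every radius. Algorithm~\ref{alg:cycle} covers radius $t_k$ by two calls at radius $t_{k-1}$. The complete procedure, called multilevel RMFNL, is shown in Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{$\mathrm{Cycle}(k,F,X)$.}\label{alg:cycle}
\begin{algorithmic}[1]
\STATE compute a certified $\hat Z\in\cB(X,t_k)$ and its tangents $a_e$;
\STATE \textbf{if} $F(\hat Z;X)\le F(X)-2\Lambda t_k^2$ \textbf{then return} $(\hat Z,\mathsf{move})$;
\STATE \textbf{if} $k=0$ \textbf{then return} $(X,\mathsf{stop})$;
\STATE form $F'$ by \eqref{eq:child} with $t=t_k$;
\STATE $(Y,\text{flag})=\mathrm{Cycle}(k-1,F',X)$;
\STATE \textbf{if} $\text{flag}=\mathsf{move}$ \textbf{then} $(Y,\text{flag})=\mathrm{Cycle}(k-1,F',Y)$;
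\RETURN $(Y,\text{flag})$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Multilevel RMFNL.}\label{alg:main}
\begin{algorithmic}[1]
\STATE let $S$ consist of $q(t_K)$ independent uniform elements of $\Omega$ (take $S=\Omega$ if $p\le q(t_K)$);
\STATE let $F$ be the model \eqref{eq:F} with $c=0$, and set $X=Z^0$;
\FOR{$j=1,\dots,\lfloor4\Delta/(\sigma t_K)\rfloor+1$}
\STATE $(X,\text{flag})=\mathrm{Cycle}(K,F,X)$; \ \textbf{if} $\text{flag}=\mathsf{stop}$ \textbf{then} leave the loop;
\ENDFOR
\RETURN $X$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

We first show that each level loses only $\eta$ in accuracy.

\begin{proposition}\label{pr:cycle}
Suppose that the conclusion of Proposition~\ref{pr:sample} holds for every sample drawn during $\mathrm{Cycle}(k,F,X)$, where $k\le K$. Then the returned point $Y$ lies in $\cB(X,t_k)$, and
\begin{itemize}
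\item[(i)] if the flag is $\mathsf{move}$, then $F(Y)\le F(X)-(\sigma-k\eta)t_k$;
\item[(ii)] if the flag is $\mathsf{stop}$, then $F(Y)\le F(X)+k\eta t_k$ and $\chi^F(Y)\le3\sigma+k\eta$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:phi} and~\ref{as:mask} hold. Let $M$, $r$, $\lambda\ge0$ and $Z^0\in\cZ$ be arbitrary, and let $\epsilon,\beta\in(0,1)$ and $\epsilon/\Lambda\le\delta\le1$. With probability at least $1-\beta$, the output $X$ of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:goal}
\chi_\delta(X)\le\epsilon\qquad\text{and}\qquad f(X)\le f(Z^0)+\epsilon .
\end{equation}
The algorithm reads $\tO(\Lambda^2(m+n)r\epsilon^{-2})$ entries of $M$, and its expected running time is
\begin{equation}\label{eq:time}
\tO\left(\frac{\Lambda^2\Delta\,(m+n)\,r^2}{\epsilon^3\sqrt\delta}\right).
\end{equation}
The expected running time is also $\tO\big(\Lambda\Delta r\epsilon^{-2}\big(p+\sqrt{\Lambda pN/(\epsilon\delta)}\big)\big)$.
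\end{theorem}

Letting $\epsilon\to0$ gives the conclusion of \cite{yao} for the unconstrained problem.

\begin{corollary}\label{cor:limit}
Let $\lambda>0$ and $R^2>2H(Z^0)/\lambda$. For $j\ge2$, let $X^j$ be the output of Algorithm~\ref{alg:main} from $Z^0$ with $\epsilon=1/j$, $\delta=1$ and $\beta=2^{-j}$. The sequence $\{X^j\}$ is bounded. Almost surely, each of its limit points is a Clarke critical point of \eqref{eq:H} with objective at most $H(Z^0)$.
\end{corollary}

The number of entries read in Theorem~\ref{thm:main} has the right dependence on $m+n$ and $\epsilon$.

\begin{proposition}\label{pr:lower}
Let $\epsilon\le1/400$, and let $m=n\ge\epsilon^{-2}$ be a multiple of $10$. Let all entries be observed, $\phi(a)=a$, $\lambda=0$ and $r=R=\delta=1$. There is a $Z^0$ with the following property. If a randomized algorithm reads at most $T$ entries and achieves \eqref{eq:goal} with probability at least $2/3$ for every $M$, then $T\ge c_0m/\epsilon^2$ for an absolute constant $c_0>0$.
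\end{proposition}

\section{Comparison with the State-of-the-Art}\label{sec:compare}

Table~\ref{tab:time} lists the best earlier bounds that we know of. They were stated for general problems, and we have specialized them to \eqref{eq:H}. In the first two rows, the loss is smoothed at scale $\epsilon\delta$; the case analyzed in \cite{dp} corresponds to $\delta\asymp\epsilon$. In the third row, the metric weights each row of $Z$ by its share of the observations. The weak convexity constant is then $O(\Lambda)$, and a one-entry subgradient has second moment $O(NR^2)$.

\begin{table}[ht]
\centering
\caption{Time to reach accuracy $\epsilon$, omitting logarithms and the dependence on $R$, $L$ and $\Delta$.}\label{tab:time}
\medskip
\begin{tabular}{lcc}
\toprule
method & $\delta=1$ & $\delta\asymp\epsilon$\\
\midrule
full gradients \cite{dp,olr} & $pr\,\epsilon^{-5/2}$ & $pr\,\epsilon^{-3}$\\
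finite-sum prox-linear \cite{dp} & $pr\,\epsilon^{-2}+\sqrt{pN}\,r\,\epsilon^{-5/2}$ & $pr\,\epsilon^{-2}+\sqrt{pN}\,r\,\epsilon^{-3}$\\
stochastic model-based \cite{dd} & $Nr\,\epsilon^{-4}$ & $Nr\,\epsilon^{-4}$\\
Theorem~\ref{thm:main} & $Nr^2\,\epsilon^{-3}$ & $Nr^2\,\epsilon^{-7/2}$\\
\bottomrule
\end{tabular}
\end{table}

For fixed rank, and up to the omitted factors, \eqref{eq:time} is the smallest bound in both columns once $p/N\gg1/\epsilon$. For sparser data, the last claim of Theorem~\ref{thm:main} matches the second row but does not improve it.

The direct combinations of known tools stay at exponent $4$. Subsampling once to $Nr/\epsilon^2$ entries and then using the second row costs $Nr^2\epsilon^{-4}$. Smoothing at scale $\epsilon$ and then using \cite{spider} multiplies $\epsilon^{-3}$ by a smoothness constant of order $1/\epsilon$.

Three limitations should be noted. First, \eqref{eq:time} has one more factor of $r$ than \cite{dd}. Second, for $\delta\asymp\epsilon$ the earlier methods also give a Euclidean guarantee, while we prove only the row-wise one. Third, like the other bounds in the table, ours is polynomial in $R$, and the $R$ in Corollary~\ref{cor:limit} may grow with the instance.

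\section{Conclusion}

We gave a finite-time version of the convergence theorem for robust matrix factorization with a nonconvex loss. Sampling the remainders left by the dual solution, at a hierarchy of radii, lowers the worst-case time for fixed rank and bounded rows from $(m+n)\epsilon^{-4}$ to $(m+n)\epsilon^{-3}$, up to logarithms. This exponent is the optimal black-box one for stochastic problems with smooth samples \cite{acd}. We proved that the number of entries read is nearly optimal. Whether the running time is optimal for matrix factorization remains open.

\appendix

\section{Nonconvex Functions}\label{app:loss}

Dividing $\phi$ and $\lambda$ by $\phi'(0)$ does not change the critical points. After this normalization, the losses in \cite{yao} have the following constants.
\begin{center}
\begin{tabular}{lcc}
\toprule
loss & $\phi'(a)$ & $L$\\
\midrule
$\ell_1$ & $1$ & $0$\\
Geman & $(1+a/\theta)^{-2}$ & $2/\theta$\\
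Laplace & $e^{-a/\theta}$ & $1/\theta$\\
log-sum & $(1+a/\theta)^{-1}$ & $1/\theta$\\
MCP & $(1-a/\theta)_+$ & $1/\theta$\\
SCAD & $\min\{1,(\theta-a)_+/(\theta-1)\}$ & $1/(\theta-1)$\\
\bottomrule
\end{tabular}
\end{center}
In \cite{yao}, a linear term is added to MCP and SCAD to make them strictly increasing. Assumption~\ref{as:phi} holds with or without that term.

\section{Proofs}

\subsection{Preliminaries}

We use two Lemmas. The first is a uniform sampling bound with a relative error term.

\begin{lemma}\label{lem:dev}
Let $\mathcal T\subseteq\cZ\times\cZ$ carry the norm $\max\{\|Y\|,\|Z\|\}$. For $e\in S$, let $\xi_e:\mathcal T\to[-b,b]$ be $6R\Lambda$-Lipschitz. Let $\alpha\in(0,1]$ and $\tau\ge\eta t_0/4$. If $S'$ consists of $q\ge2b\Gamma/(\alpha\tau)$ independent uniform elements of $S$, then with probability at least $1-\beta'$,
\[
|\E_{S'}\xi_e-\E_S\xi_e|\le\alpha\,\E_S|\xi_e|+\tau\qquad\text{everywhere on }\mathcal T .
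\]
\end{lemma}

\begin{proof}
Fix a point of $\mathcal T$. We have $\exp(x)\le1+x+x^2$ for $|x|\le1$, and $\xi_e^2\le b|\xi_e|$. Hence,
\[
\E_S\exp(\pm\alpha\xi_e/b)\le\exp\big(\pm\alpha\E_S\xi_e/b+\alpha^2\E_S|\xi_e|/b\big).
\]
By Markov's inequality, $|\E_{S'}\xi_e-\E_S\xi_e|$ exceeds $\alpha\E_S|\xi_e|+\tau/2$ with probability at most $2\exp(-q\alpha\tau/(2b))\le2\exp(-\Gamma)$.

Take a maximal $\nu$-separated subset of $\mathcal T$, where $\nu=\tau/(36R\Lambda)$. By comparing volumes and using $4R^2\le\Lambda$, its size is at most
\[
(1+2R/\nu)^{2Nr}\le\big(1+72\Lambda^2/(\eta t_0)\big)^{2Nr}.
\]
Thus, the above bound holds on the whole subset with probability at least $1-\beta'$. Moving by at most $\nu$ changes each of $\E_{S'}\xi_e$, $\E_S\xi_e$ and $\alpha\E_S|\xi_e|$ by at most $\tau/6$, which gives the Lemma.
\end{proof}

The second is the guarantee for proximal stochastic dual coordinate ascent (SDCA) and its accelerated version.

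\begin{lemma}[\cite{ssz}]\label{lem:sdca}
Let $Q(x)=\frac1q\sum_{e=1}^q\psi_e(\ip{b_e}{x})+G(x)$. Suppose that each $\psi_e$ is convex with $(1/\mu)$-Lipschitz derivative, $\|b_e\|_2\le B$, and $G$ is closed and $\gamma$-strongly convex in the Euclidean norm. With probability at least $1/2$, (accelerated) proximal SDCA finds $x$ with $Q(x)\le\min Q+\omega$ in
\[
\tO\Big(q+\sqrt{qB^2/(\gamma\mu)}\Big)
\]
coordinate steps. The hidden factor is polylogarithmic in $q$, $B^2/(\gamma\mu)$ and the ratio of the initial duality gap to $\omega$.
\end{lemma}

A step of this method evaluates $\ip{b_e}{\nabla\tilde G^*(v)}$, changes one dual coordinate, and adds a multiple of $b_e$ to $v$. Here, $\tilde G$ is $G$ plus an isotropic convex quadratic. The remaining work is $O(1)$ passes over the data and variables per $q$ steps.

\subsection{Proposition~\ref{pr:model}}

\begin{proof}
Part (i) holds because $0\le\phi'\le1$ and $h_\mu$ is convex and $1$-Lipschitz, while $s_e(\cdot;X)$ is affine and $2R$-Lipschitz and $s_e$ is $2R$-Lipschitz on $\cZ$.

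For part (ii), let $X_u=X+u(Y-X)$ for $u\in[0,1]$. Put $a(u)=h_\mu(s_e(X_u))$ and $b(u)=h_\mu(s_e(Z;X_u))$. These functions and $\phi'\circ a$ are Lipschitz. By \eqref{eq:ell}, for almost every $u$,
\[
\frac{d}{du}\ell^\mu_e(Z;X_u)=(\phi'\circ a)'(u)\,\big(b(u)-a(u)\big)+\phi'(a(u))\,b'(u).
\]
We have $|(\phi'\circ a)'|\le2LR\|X-Y\|$ and $|b-a|\le2R\|Z-X_u\|$. The identity
\[
s_e(Z;X)=s_e(Z)+\ip{z_i-x_i}{z_j-x_j}
\]
gives $|b'|\le2\|X-Y\|\,\|Z-X_u\|$. Hence, the derivative is at most $(4LR^2+2)\|X-Y\|\,\|Z-X_u\|$ in absolute value. Now integrate, using $\int_0^1\|Z-X_u\|\,du\le\frac12(\|Z-X\|+\|Z-Y\|)$ and $2LR^2+1\le\Lambda$.
\end{proof}

\subsection{Proposition~\ref{pr:solve}}

\begin{proof}
\textbf{Finding a certified point.}
Let $Z^*$ minimize
\[
Q(Z)=F(Z;X)+\frac{\Lambda}{4N}\|Z-X\|_F^2
\]
over $\cB(X,t)$. The added term lies in $[0,\Lambda t^2/4]$ there. Let $A^*$ be the function $A$ built from the tangents at $Z^*$. By first-order optimality, $Z^*$ also minimizes $A^*+\frac{\Lambda}{4N}\|\cdot-X\|_F^2$, with the same value. Thus, $A^*\ge Q(Z^*)-\Lambda t^2/4$ on $\cB(X,t)$.

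Suppose that $\hat Z\in\cB(X,t)$ has $Q(\hat Z)\le Q(Z^*)+\omega$, where $\omega=\Lambda\mu^2t^2/(256N)$. Strong convexity gives $\|\hat Z-Z^*\|\le\sqrt{4N\omega/\Lambda}=\mu t/8$. As $h_\mu'$ is $(1/\mu)$-Lipschitz, the tangents at $\hat Z$ and $Z^*$ differ on $\cB(X,t)$ by at most
\[
\frac1\mu\cdot2R\|\hat Z-Z^*\|\cdot4Rt\le\frac{\Lambda t^2}{4}.
\]
Since $F(\hat Z;X)\le Q(\hat Z)$, the left side of \eqref{eq:cert} is at most $\omega+\Lambda t^2/2\le\Lambda t^2$.

To find such a point, apply Lemma~\ref{lem:sdca} in the variable $Z-X$. Take
\[
\psi_e(y)=\phi'(h_\mu(s_e(X)))\,h_\mu(s_e(X)-y),
\]
and let $G$ consist of $c$, $g$, the added quadratic and the indicator of $\cB(X,t)$. Then $B^2=2R^2$ and $\gamma=\Lambda/(2N)$, so $B^2/\gamma\le N$. In the last factor of $\psi_e$, we may clip $s_e(X)$ to $[-\mu-2Rt,\mu+2Rt]$, as this changes $Q$ only by a constant on $\cB(X,t)$. Starting from the minimizer of $G$ and the zero dual vector, the duality gap is then at most $\mu+4Rt\le9R$.

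Each $b_e$ is supported on two rows, and $G$ is separable over rows. For one row, evaluating $\nabla\tilde G^*$ is a projection onto the intersection of two Euclidean balls, which takes $O(r)$ time. Hence, a coordinate step costs $O(r)$, and a pass costs $O((|S|+N)r)=O(|S|r)$. By the same separability, \eqref{eq:cert} can be tested in one pass. We repeat the solver until the test succeeds, which takes at most two runs in expectation.

\textbf{Part (i).}
By Proposition~\ref{pr:model}(ii), $F(\hat Z)\le F(\hat Z;X)+\Lambda t^2\le F(X)-\Lambda t^2\le F(X)-\sigma t$.

\textbf{Part (ii).}
By \eqref{eq:cert}, $A\ge F(X)-3\Lambda t^2$ on $\cB(X,t)$. Let $Z\in\cZ$ with $d=\|Z-X\|>t$. As $A$ is convex and $A(X)\le F(X)$,
\[
F(X)-3\Lambda t^2\le A\Big(X+\frac td(Z-X)\Big)\le\Big(1-\frac td\Big)F(X)+\frac td A(Z).
\]
This gives $A(Z)\ge F(X)-3\Lambda td$.
\end{proof}

\subsection{Proposition~\ref{pr:sample}}

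\begin{proof}
There is nothing to prove if $F'=F$. Otherwise, define the remainders $\rho_e(Z;Y)=\ell_e(Z;Y)-a_e(Z)$, so that
\[
F(Z;Y)=A(Z)+\E_S\,\rho_e(Z;Y),\qquad F'(Z;Y)=A(Z)+\E_{S'}\rho_e(Z;Y).
\]

\textbf{Size of the remainders.}
Let $Y\in\cB(X,t)$ and $Z\in\cB(Y,v)$, where $v\ge0$. Since $\rho_e(Z;X)\ge0$, Proposition~\ref{pr:model}(ii) gives $\rho_e(Z;Y)\ge-\Lambda t(t+2v)$. Therefore,
\[
|\rho_e(Z;Y)|\le\rho_e(Z;Y)+2\Lambda t(t+2v).
\]
By \eqref{eq:anchor},
\[
\E_S\,\rho_e(Z;Y)=F(Z;Y)-A(Z)\le F(Z;Y)-F(X)+3\Lambda t(t+v).
\]
Combining the two,
\begin{equation}\label{eq:abs}
\E_S|\rho_e(Z;Y)|\le F(Z;Y)-F(X)+7\Lambda t(t+v).
\end{equation}

\textbf{The sampling event.}
On $\mathcal T=\{(Y,Z):Y\in\cB(X,t),\ Z\in\cB(Y,\delta)\}$, consider
\[
\xi^{(1)}_e=\rho_e(Y;Y)-\rho_e(X;X),\qquad \xi^{(2)}_e=\rho_e(Z;Y)-\rho_e(Y;Y).
\]
The functions $a_e$, $\ell_e(\cdot)$ and $\ell_e(\cdot;Y)$ are $(\Lambda/2)$-Lipschitz. By Proposition~\ref{pr:model}(ii), $\ell_e(Z;\cdot)$ is $4R\Lambda$-Lipschitz on $\cZ$. Hence, both families are $6R\Lambda$-Lipschitz, $|\xi_e^{(1)}|\le\Lambda t$ and $|\xi_e^{(2)}|\le\Lambda\delta$. Apply Lemma~\ref{lem:dev} to them with
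\[
\alpha_1=\frac{\eta}{56\Lambda t},\quad\tau_1=\frac{\eta t}{4}
\qquad\text{and}\qquad
\alpha_2=\frac{\eta\delta}{36\Lambda t(t+\delta)},\quad\tau_2=\frac{\eta\delta}{2}.
\]
As $\eta\le\Lambda t$, we have $\alpha_1\le1/56$ and $\alpha_2\le1$. The required sample sizes are
\[
\frac{448\Lambda^2\Gamma t}{\eta^2}\qquad\text{and}\qquad\frac{144\Lambda^2\Gamma t(t+\delta)}{\eta^2\delta},
\]
and both are at most $q(t)$. Thus, both uniform bounds hold with probability at least $1-2\beta'$. Assume that they do.

\textbf{Descent.}
Let $x=F(Y)-F(X)$ and $x'=F'(Y)-F'(X)\le\sigma t$. Then $x'-x=\E_{S'}\xi^{(1)}_e-\E_S\xi_e^{(1)}$. Using \eqref{eq:abs} twice with $v=0$ gives $\E_S|\xi_e^{(1)}|\le x+14\Lambda t^2$. Hence,
\begin{equation}\label{eq:x}
x\le x'+\alpha_1x+\eta t/2 .
\end{equation}
As $x'+\eta t/2\le\frac32\Lambda t^2$, this implies $x\le2\Lambda t^2$. Therefore $\alpha_1x\le\eta t/28$, and \eqref{eq:x} gives $x\le x'+\eta t$.

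\textbf{Criticality.}
Let $Z$ minimize $F(\cdot;Y)$ over $\cB(Y,\delta)$. Then $F(Z;Y)\le F(Y)$, and \eqref{eq:abs} gives
\[
\E_S|\xi_e^{(2)}|\le2x+14\Lambda t(t+\delta)\le18\Lambda t(t+\delta).
\]
Hence, $|\E_{S'}\xi^{(2)}_e-\E_S\xi^{(2)}_e|\le\eta\delta$. It follows that
\[
\delta\chi^F(Y)=F(Y)-F(Z;Y)\le F'(Y)-F'(Z;Y)+\eta\delta\le\delta\chi^{F'}(Y)+\eta\delta .\qedhere
\]
\end{proof}

\subsection{Proposition~\ref{pr:cycle}}

\begin{proof}
We use induction on $k$. A return in step~2 is covered by Proposition~\ref{pr:solve}(i). For a return in step~3, we have $k=0$ and $Y=X$. Since $t_0\le\delta$, \eqref{eq:anchor} gives $F(Z;X)\ge A(Z)\ge F(X)-3\sigma\delta$ on $\cB(X,\delta)$. Thus, $\chi^F(X)\le3\sigma$.

Otherwise, $k\ge1$ and there are at most two recursive calls. Each moves by at most $t_{k-1}=t_k/2$, so $Y\in\cB(X,t_k)$. If both return $\mathsf{move}$, the induction hypothesis gives
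\[
F'(Y)-F'(X)\le-(\sigma-(k-1)\eta)t_k .
\]
If one returns $\mathsf{stop}$, then any call before it has decreased $F'$, because $K\eta=\sigma/2$. Hence,
\[
F'(Y)-F'(X)\le(k-1)\eta t_k,\qquad\chi^{F'}(Y)\le3\sigma+(k-1)\eta .
\]
In both cases $F'(Y)-F'(X)\le\sigma t_k$, and Proposition~\ref{pr:sample} gives the claim.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Number of calls.}
As $\Delta\ge6\sigma$ and $t_K<2$, the main loop has at most $5\Delta/(\sigma t_K)$ iterations. So in every run, there are at most
\begin{equation}\label{eq:calls}
5\Delta/(\sigma t_k)
\end{equation}
calls at level $k$. The number of multisets drawn, including the initial one, is at most $1+\sum_{k\ge1}5\Delta/(\sigma t_k)\le6\Delta/(\sigma t_0)$.

\textbf{The initial model.}
Apply Lemma~\ref{lem:dev} to the population $\Omega$ with $\alpha=\sigma/(2\Lambda)$ and the two families
\[
\ell_e(Y)-\ell_e(Z^0)\quad(b=\Lambda,\ \tau=\sigma/2),\qquad
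\ell_e(Z;Y)-\ell_e(Y)\quad(b=\Lambda\delta,\ \tau=\sigma\delta/2),
\]
where $Y\in\cZ$ and $Z\in\cB(Y,\delta)$. The required sample size is $8\Lambda^2\Gamma/\sigma^2$, which is at most $q(t_K)$ because $t_K^2\ge\delta$. With probability at least $1-2\beta'$, the sampling errors are uniformly at most $\sigma$ and $\sigma\delta$, respectively. They are zero if $S=\Omega$.

Next, $0\le|s|-h_\mu(s)\le\mu/2$. Replacing $\ell_e$ by $\ell^0_e$ therefore changes the first family by at most $\mu/2\le\sigma$. It changes the second by at most $\mu/2+LR\mu\delta\le\Lambda\mu=\sigma\delta$. Consequently, the model $F$ in Algorithm~\ref{alg:main} satisfies, for all $Y\in\cZ$,
\begin{equation}\label{eq:top}
\big|F(Y)-F(Z^0)-f(Y)+f(Z^0)\big|\le2\sigma,\qquad\chi_\delta(Y)\le\chi^F(Y)+2\sigma .
\end{equation}

\textbf{Correctness.}
Every later multiset is drawn after its parent model, base point and tangents have been fixed. So Proposition~\ref{pr:sample} applies conditionally on the past. By a union bound, \eqref{eq:top} and all these conclusions hold together with probability at least $1-12\Delta\beta'/(\sigma t_0)=1-\beta$. Assume this event.

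By Proposition~\ref{pr:cycle}, each $\mathsf{move}$ in the main loop decreases $F$ by at least $\sigma t_K/2$. By \eqref{eq:top}, the total decrease is at most $\Delta+2\sigma\le2\Delta$. Hence, there are at most $4\Delta/(\sigma t_K)$ moves, and the loop ends with $\mathsf{stop}$. Proposition~\ref{pr:cycle}(ii) and \eqref{eq:top} then give
\[
\chi_\delta(X)\le3\sigma+\frac\sigma2+2\sigma\le\epsilon,\qquad
f(X)\le f(Z^0)+\frac{\sigma t_K}{2}+2\sigma\le f(Z^0)+\epsilon .
\]

\textbf{Cost.}
Only step~1 of Algorithm~\ref{alg:main} reads $M$. Since $t_K(t_K+\delta)\le6\delta$, it reads at most $q(t_K)=\tO(\Lambda^2Nr/\epsilon^2)$ entries.

Consider level $k$, and write $t=t_k$. Its models have at most $\min\{p,q(2t)\}$ entries, where
\[
q(2t)=\tO\Big(\frac{\Lambda^2Nr\,t(t+\delta)}{\sigma^2\delta}\Big).
\]
They have at least $N/2$ entries, because $p\ge N/2$ by Assumption~\ref{as:mask} and $q(t_0)\ge\Gamma\ge N$. Forming $F'$ takes one pass, so Proposition~\ref{pr:solve} bounds the expected cost of a call, excluding its recursive calls. We multiply the two terms of that bound by \eqref{eq:calls}. As $t+\delta\le3\sqrt\delta$, the first gives
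\[
\frac{5\Delta}{\sigma t}\,r\,q(2t)
=\tO\Big(\frac{\Lambda^2\Delta Nr^2}{\sigma^3}\cdot\frac{t+\delta}{\delta}\Big)
=\tO\Big(\frac{\Lambda^2\Delta Nr^2}{\sigma^3\sqrt\delta}\Big).
\]
As $(t+\delta)/t\le2\delta/t_0=2\Lambda\delta/\sigma$, the second gives
\[
\frac{5\Delta}{\sigma t}\,r\sqrt{\frac{q(2t)N}{\mu}}
=\tO\Big(\frac{\Lambda^{3/2}\Delta Nr^{3/2}}{\sigma^{5/2}\delta}\sqrt{\frac{t+\delta}{t}}\Big)
=\tO\Big(\frac{\Lambda^2\Delta Nr^{3/2}}{\sigma^3\sqrt\delta}\Big).
\]
Summing over the $K+1=O(\log(\Lambda/\epsilon))$ levels proves \eqref{eq:time}. Finally, there are $O(\Lambda\Delta/\sigma^2)$ calls in total. Using $|S|\le p$ in Proposition~\ref{pr:solve} proves the last claim.
\end{proof}

\subsection{Corollary~\ref{cor:limit}}

\begin{proof}
The sequence lies in the compact set $\cZ$. By the Borel--Cantelli lemma, \eqref{eq:goal} almost surely holds for all large $j$. Let $X^*$ be a limit point. Then $H(X^*)\le H(Z^0)$. Thus, $\|X^*\|^2\le2H(Z^0)/\lambda<R^2$, and $X^*$ is interior to $\cZ$.

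Let $Z\in\cZ$ with $\|Z-X^*\|<1$. Along a subsequence converging to $X^*$, we eventually have $f(X^j)-f(Z;X^j)\le1/j$. By continuity, $f(Z;X^*)\ge f(X^*)$. Proposition~\ref{pr:model}(ii) now gives
\[
f(Z)\ge f(X^*)-\Lambda\|Z-X^*\|^2
\]
in a neighborhood of $X^*$. Hence, every Clarke directional derivative of $H$ at $X^*$ is nonnegative, and $0$ belongs to its Clarke subdifferential.
\end{proof}

\subsection{Proposition~\ref{pr:lower}}

\begin{proof}
Let the first $0.9m$ rows of $M$ be all ones, and call the other $m'=m/10$ rows hidden. Draw $\zeta\in\{\pm1\}^{m'}$ uniformly. Given $\zeta$, the entries of hidden row $i$ are independent signs with mean $400\epsilon\zeta_i$. On $\cZ$,
\[
f(u,v)=1-\frac{1}{mn}\sum_{i,j}M_{ij}u_iv_j .
\]
Let $Z^0$ have all $v_j=1$, with $u_i=0$ on the hidden rows and $u_i=1$ on the others. Then $f(Z^0)=0.1$.

Suppose that $(u,v)\in\cZ$ satisfies \eqref{eq:goal}. When only one factor changes, the surrogate equals $f$ and is affine on $\cZ$. Half of any feasible change has norm at most $1$. Hence, no change of a single factor decreases $f$ by more than $2\epsilon$.

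Let $\bar u$ be the mean of $u$ over the rows that are not hidden. From $f(u,v)\le0.1+\epsilon$ we get $0.9|\bar u|+0.1\ge0.9-\epsilon$. After negating both factors if necessary, $\bar u\ge0.8$. Then $\frac1m\sum_iM_{ij}u_i\ge0.72-0.1>1/2$ for every $j$. Replacing $v$ by the all-ones vector shows that $\frac1n\sum_j(1-v_j)\le4\epsilon$.

Call a hidden row typical if its empirical mean is within $100\epsilon$ of $400\epsilon\zeta_i$. By Chebyshev's inequality, a row fails to be typical with probability at most $10^{-4}$. By Markov's inequality, at least $0.99m'$ rows are typical with probability at least $0.99$. A typical row has $\frac{\zeta_i}{n}\sum_jM_{ij}v_j\ge296\epsilon$. If also $\zeta_iu_i\le0$, replacing $u_i$ by $\zeta_i$ decreases $f$ by at least $296\epsilon/m$. So there are at most $m/148<0.07m'$ such rows.

Thus, with probability at least $1/2$, the signs of $u$ recover $\zeta$ with at most $0.1m'$ errors. By Hoeffding's inequality, a Hamming ball of this radius has measure at most $\exp(-0.32m')$. Fano's inequality then shows that the entries read carry at least $0.16m'-\log2$ nats of information about $\zeta$.

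On the other hand, given $\zeta$ and the past, a newly read hidden entry has Kullback--Leibler divergence at most $(400\epsilon)^2$ from a uniform sign. Other reads carry no information. By the chain rule, $T(400\epsilon)^2\ge0.16m'-\log2$, and the Proposition follows.
\end{proof}

\end{document}
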